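# Sample Average Approximation with Dependent Data: A Short Proof of the Performance Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2022) state an out-of-sample bound and a consistency theorem for sample average approximation (SAA) trained on one $\phi$-mixing trajectory. They rely on a concentration inequality for empirical distribution functions, which in turn rests on martingale theory in Banach spaces. We prove the required inequality in a few lines from Taylor's formula, Gronwall's inequality and Jensen's inequality. The confidence radius is explicit, holds for any initial distribution, and is optimal up to a factor of two. Consistency follows under the published hypotheses.

The out-of-sample bound is false as printed, so we prove it in corrected form: its constant must grow with the sample size, and $L$ must be a Lipschitz constant in the sample. Counterexamples justify both corrections. For losses that are only bounded, the same argument gives a guarantee for a slightly shrunken SAA solution.

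## Introduction

Many estimation and decision problems take the form

$$J^*=\min_{x\in\mathbb X}\Big\{F(x)=\int_\Xi \ell(x;\xi)\,\mathbb P(\mathrm d\xi)\Big\},\tag{1}$$

where $\mathbb P$ is known only through data. SAA minimizes the average loss over the observations instead. For dependent observations, the main results of Wang et al. (2022) say that the SAA value bounds the true cost of the SAA solution up to a vanishing radius (their Theorem 1), and that values and solutions converge almost surely (their Theorem 2). There are two reasons to revisit these results.

- The probabilistic work is delegated to Dedecker and Merlevède (2007), whose theorem is more general and more technical than the application needs.
- The passage from that theorem to the loss requires a hypothesis other than the one printed.

Several routes to the necessary concentration are known. Dedecker and Merlevède (2007) treat the empirical distribution function as an element of $L^p$, decompose it into martingale differences, and apply the inequality of Pinelis (1994). For scalar sums, a martingale decomposition and the Azuma–Hoeffding inequality suffice, at the price of a variance factor quadratic in the sum of the mixing coefficients. Kachaiev (2026) gives a short proof of a sharp Hoeffding inequality, but for stationary Markov chains with a spectral gap.

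The closest argument to ours is that of Rio (2000, Chapter 2). Rio expands a convex function of a dependent sum to second order, bounds every even moment by induction, and deduces a Gaussian tail with a variance factor linear in the mixing coefficients. Up to constants and centering, our Lemma 1 is his inequality, and identity (6) below is his expansion written in continuous time. The simplification is that, for the hyperbolic cosine, the expansion closes on itself, so one application of Gronwall's inequality replaces the induction. The hyperbolic cosine is also Pinelis's test function, and embedding a sum in continuous time is a device used by Merlevède, Peligrad, and Rio (2009).

This paper makes the following contributions.

- **Finite sample guarantees.** We give a self-contained proof of the concentration inequality and the corrected out-of-sample bound. It uses no martingale, Hoeffding lemma, Banach-space geometry, blocking or moment induction.
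- **Asymptotic consistency.** We derive the consistency theorem from the same lemma, for bounded losses on an arbitrary sample space.
- **Bounded losses.** We show that boundedness alone yields no nontrivial radius for the exact SAA solution, and that a small change of the solution restores one.

## SAA with Dependent Data

Given a trajectory $\xi_1,\xi_2,\dots$ in $\Xi$, let $\widehat{\mathbb P}_K=K^{-1}\sum_{k=1}^K\delta_{\xi_k}$. The SAA problem is

$$\widehat J_K^*=\min_{x\in\mathbb X}\Big\{\widehat F_K(x)=\frac1K\sum_{k=1}^K\ell(x;\xi_k)\Big\}.\tag{2}$$

As in Wang et al. (2022), the minima in (1) and (2) are taken to be attained. We write $\widehat x_K^*$ for any measurable solution of (2). Its out-of-sample performance is $F(\widehat x_K^*)$.

Throughout, $\mathbb X\subseteq\mathbb R^d$ is closed and convex. The loss is jointly measurable, and each $\ell(\cdot;\xi)$ is finite, convex and lower semicontinuous on $\mathbb X$. Closedness of $\mathbb X$ is automatic for a bounded closed convex function with domain $\mathbb X$, because the domain is then a sublevel set.

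## Statistical Guarantees

### Preliminaries

We use $\Pr$ and $\mathbb E$ for the law of the trajectory, and write $\mathbb Ph=\int h\,\mathrm d\mathbb P$ and $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$. Dependence is measured as in Wang et al. (2022).

**Definition 1.** With $d_{\rm TV}(\mathbb P,\mathbb Q)=\sup_A|\mathbb P(A)-\mathbb Q(A)|$, set

$$\phi(l)=\sup\big\{2\,d_{\rm TV}\big(\Pr(\xi_{k+l}\in\cdot\mid B),\mathbb P\big):\ k\ge1,\ B\in\mathcal F_k,\ \Pr(B)>0\big\}.$$

We use only one consequence. For measurable $h:\Xi\to[0,1]$ and $k,l\ge 1$,

$$\big|\mathbb E[h(\xi_{k+l})\mid\mathcal F_k]-\mathbb Ph\big|\le\phi(l)/2\quad\text{almost surely.}\tag{3}$$

Indeed, if the difference were above $\phi(l)/2$, or below $-\phi(l)/2$, on an event $B\in\mathcal F_k$ of positive probability, conditioning on $B$ would contradict the definition.

When $\Xi\subseteq[0,1]$, we write $\mathbb P(t)$ and $\widehat{\mathbb P}_K(t)$ for the distribution functions, and

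$$\|\widehat{\mathbb P}_K-\mathbb P\|=\int_0^1|\widehat{\mathbb P}_K(t)-\mathbb P(t)|\,\mathrm dt .$$

### Assumption and Main Results

**Assumption 1.** $\sum_{l\ge1}\phi(l)<\infty$.

For $\beta\in(0,1)$, define

$$\Phi_K=\sum_{l=1}^K\phi(l),\qquad C_K=K(1+\Phi_K),\qquad \varepsilon_K(\beta)=\left(\frac{2C_K\log(2/\beta)}{K^2}\right)^{1/2}.\tag{4}$$

This is the radius of Wang et al. (2022), with $C_K$ in place of their unspecified $C(\Phi_K)$. Under Assumption 1 it is of order $K^{-1/2}$. For example, a Markov chain whose $l$-step laws all lie within $\rho^l$ of $\mathbb P$ in total variation, with $\rho<1$, has $C_K\le K(1+\rho)/(1-\rho)$ from any starting point.

All the guarantees come from one scalar estimate. Complete proofs are in the appendix.

**Lemma 1** (Scalar concentration). *For measurable $h:\Xi\to[0,1]$, let $D_K(h)=\sum_{k=1}^K(h(\xi_k)-\mathbb Ph)$. Then for every $\lambda>0$,*

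$$\mathbb E\cosh(\lambda D_K(h))\le e^{\lambda^2C_K/2}.$$

**Theorem 1** (Out-of-sample guarantees). *Let $\Xi\subseteq[0,1]$. For every $\varepsilon>0$,*

$$\Pr\{\|\widehat{\mathbb P}_K-\mathbb P\|\ge\varepsilon\}\le2\exp\left(-\frac{K^2\varepsilon^2}{2C_K}\right).\tag{5}$$

*If $\ell(x;\cdot)$ is $L$-Lipschitz for every $x\in\mathbb X$, then*

$$\Pr\{F(\widehat x_K^*)\le\widehat J_K^*+L\varepsilon_K(\beta)\}\ge1-\beta .$$

Inequality (5) is the estimate that Wang et al. quote. The conditions on $\Xi$ and $\ell$ are the ones their route requires. Their distance compares distribution functions on $[0,1]$. Moreover, the bound $|\mathbb Pf-\mathbb Qf|\le L\|\mathbb P-\mathbb Q\|$ can hold for all $\mathbb P,\mathbb Q$ only if $f$ is $L$-Lipschitz, as point masses show. Consistency needs neither condition.

**Theorem 2** (Asymptotic consistency). *Let $\Xi$ be arbitrary. Suppose that Assumption 1 holds, that $|\ell|\le L$, and that $x^*$ is the unique solution of (1). Then almost surely*

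$$\widehat J_K^*\to J^*\qquad\text{and}\qquad\widehat x_K^*\to x^*.$$

This is Theorem 2 of Wang et al. (2022), where uniqueness is implicit in speaking of *the* solution $x^*$. Their auxiliary sequence $\beta_K$ is not needed, and $\mathbb X$ may be unbounded.

## SAA Performance with Bounded Losses

The printed version of Theorem 1 differs from ours in two ways. It describes $C$ as a function of $\Phi_K$ alone, and it assumes $|\ell|\le L$ in place of the Lipschitz condition. Each difference on its own makes the statement false.

**Proposition 1** (Sharpness of the radius). *Consider losses that are both bounded by $1$ and $1$-Lipschitz in $\xi$.*

*(a) Even for i.i.d. data, the out-of-sample bound fails for every $\beta<1/2$ and large $K$ if $C_K$ is replaced by a constant.*

*(b) Let $0<a<1/2$. For every integer $m\ge1$, there is a process with $1+\sum_l\phi(l)=m$ for which the bound with radius $a\,\varepsilon_K(\beta)$ fails for some $\beta$ and $K$.*

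**Proposition 2** (Boundedness is not enough). *There is a compact convex $\mathbb X\subset\mathbb R^2$ with the following property. For every $K$ and $\delta>0$, there are i.i.d. data in $[0,1]$ and a continuous convex loss with $|\ell|\le1$ such that (1) and (2) have unique solutions and, with probability one,*

$$F(\widehat x_K^*)-\widehat J_K^*\ge2-\delta .$$

So no choice of $C$ depending on $K$, $d$, $\beta$ and $\phi$ improves on the trivial radius $2L$. Failure of SAA for bounded convex losses in the plane is due to Feldman (2016), and our example is a variant in which the minimizer is unique. Unique overfitting minimizers in high dimension appear in Shalev-Shwartz et al. (2009) and Burla and Livni (2026). Encoding the sample in the solution is also a known device (Schliserman, Sherman, and Koren 2024).

On a compact set, the printed hypothesis can be kept if the solution is moved slightly toward the center.

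**Theorem 3** (Out-of-sample guarantees for bounded losses). *Let $\Xi$ be arbitrary, let $|\ell|\le L$, and let $\mathbb X$ be compact with centroid $c$. For $\eta\in(0,1)$, put $\widetilde x_K=(1-\eta)\widehat x_K^*+\eta c$. Then*

$$\Pr\big\{F(\widetilde x_K)\le\widehat J_K^*+2L\eta+2L\,\varepsilon_K(\eta^d\beta)\big\}\ge1-\beta .$$

With $\eta=1/K$, the radius is of order $L\sqrt{(1+\Phi_K)(d\log K+\log(2/\beta))/K}$. The proof combines Lemma 1 with the volume argument of Blum and Kalai (1999) and a change of measure familiar from PAC-Bayesian bounds (McAllester 1999).

## Conclusion

The statistical guarantees for SAA under $\phi$-mixing reduce to one integral inequality for $\mathbb E\cosh$ of a partial sum. It gives the published consistency theorem, and the corrected out-of-sample bound with a radius within a factor of two of the best possible. We have not examined the separate results of Wang et al. (2022) on Krasnosel'skiĭ–Mann iterations.

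## Appendix: Proofs

The first two proofs are the entire proof of the main theorem.

### Proof of Lemma 1

For $0<u\le K$, put $Z_u=h(\xi_{\lceil u\rceil})-\mathbb Ph$, and let $S_t=\int_0^tZ_u\,\mathrm du$. Then $|Z_u|\le1$ and $S_K=D_K(h)$. In Taylor's formula $\cosh(\lambda s)=1+\lambda^2\int_0^s\cosh(\lambda r)(s-r)\,\mathrm dr$, take $s=S_t$ and substitute $r=S_u$:

$$\cosh(\lambda S_t)=1+\lambda^2\int_0^t\cosh(\lambda S_u)\,Z_u\,(S_t-S_u)\,\mathrm du .\tag{6}$$

The factor $\cosh(\lambda S_u)Z_u$ is $\mathcal F_{\lceil u\rceil}$-measurable. Using $|Z|\le1$ up to time $\lceil u\rceil$, and (3) on each later unit interval, we get

$$\big|\mathbb E[S_t-S_u\mid\mathcal F_{\lceil u\rceil}]\big|\le b(u):=\lceil u\rceil-u+\Phi_K/2 .$$

Hence $m(t)=\mathbb E\cosh(\lambda S_t)$ satisfies

$$m(t)\le M(t):=1+\lambda^2\int_0^tb(u)m(u)\,\mathrm du .$$

Off the integers, $(\log M)'=\lambda^2bm/M\le\lambda^2b$. Since $M(0)=1$ and $\int_0^Kb=C_K/2$, we conclude that $m(K)\le e^{\lambda^2C_K/2}$. ∎

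### Proof of Theorem 1

Let $h_t(\xi)=\mathbf 1\{\xi\le t\}$ and $Y=K\|\widehat{\mathbb P}_K-\mathbb P\|=\int_0^1|D_K(h_t)|\,\mathrm dt$. Since $\cosh$ is even and convex, Jensen's inequality and Lemma 1 give

$$\mathbb E\cosh(\lambda Y)\le\int_0^1\mathbb E\cosh(\lambda D_K(h_t))\,\mathrm dt\le e^{\lambda^2C_K/2}.$$

Markov's inequality with $\lambda=K\varepsilon/C_K$ then yields

$$\Pr\{|Y|\ge K\varepsilon\}\le2e^{-\lambda K\varepsilon}\,\mathbb E\cosh(\lambda Y)\le2e^{-K^2\varepsilon^2/(2C_K)}.\tag{7}$$

This is (5), and the right side equals $\beta$ when $\varepsilon=\varepsilon_K(\beta)$.

Fix $x$, and extend $\ell(x;\cdot)$ to the $L$-Lipschitz function $f(t)=\inf_\xi\{\ell(x;\xi)+L|t-\xi|\}$ on $[0,1]$. Since $f(\xi)=f(1)-\int_0^1f'(t)h_t(\xi)\,\mathrm dt$,

$$F(x)-\widehat F_K(x)=\int_0^1f'(t)\big(\widehat{\mathbb P}_K(t)-\mathbb P(t)\big)\,\mathrm dt\le L\|\widehat{\mathbb P}_K-\mathbb P\|.$$

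This holds for every $x$ and every sample, so we may take $x=\widehat x_K^*$. ∎

### Proof of Theorem 2

We combine Lemma 1 with the consistency argument of Wald (1949) and the usual localization by convexity (see Hjort and Pollard 1993).

By Lemma 1, (7) also holds for $Y=D_K(h)$. Under Assumption 1 its right side is summable in $K$. By Borel–Cantelli and rescaling, $\widehat{\mathbb P}_Kh\to\mathbb Ph$ almost surely for each bounded measurable $h$.

Apply this to $\ell(x^*;\cdot)$ and to the countably many functions $h_U=\inf_{x\in U\cap\mathbb X}\ell(x;\cdot)$, where $U$ is an open ball with rational center and radius that meets $\mathbb X$. Each $h_U$ is measurable, since by convexity the infimum may be taken over a countable dense subset of the relative interior of $U\cap\mathbb X$. Fix a trajectory on which all these averages converge.

Suppose that $y_K\to y$ in $\mathbb X$ along a subsequence. For each $U\ni y$ we have $\liminf\widehat F_K(y_K)\ge\mathbb Ph_U$. As $U$ shrinks to $y$, lower semicontinuity gives $h_U\to\ell(y;\cdot)$ pointwise. By bounded convergence, along that subsequence,

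$$\liminf\widehat F_K(y_K)\ge F(y).\tag{8}$$

Now take the bounded sequence

$$y_K=x^*+\frac{\widehat x_K^*-x^*}{\max\{1,\|\widehat x_K^*-x^*\|\}}\in\mathbb X .$$

By convexity, $\widehat F_K(y_K)\le\widehat F_K(x^*)\to J^*$. By (8), every cluster point of $(y_K)$ solves (1), so $y_K\to x^*$. Therefore $y_K=\widehat x_K^*$ for large $K$. Applying (8) once more gives $J^*\le\liminf\widehat J_K^*\le\limsup\widehat J_K^*\le J^*$. ∎

### Proof of Proposition 1

Let $\mathbb P$ be uniform on $\{0,1\}$, let $\mathbb X=[-1,1]$, and let $\ell(x;\xi)=x^2+\xi-1$. Form the trajectory by repeating each term of a sequence of independent fair bits $m$ times. Then $\phi(l)=1$ for $l<m$ and $\phi(l)=0$ for $l\ge m$.

For $K=nm$, the gap $G=F(\widehat x_K^*)-\widehat J_K^*$ is $1/2$ minus the mean of $n$ fair bits. So $2\sqrt n\,G$ converges in law to a standard normal variable $W$.

(a) Take $m=1$. The gap exceeds any radius of order $1/K$ with probability tending to $1/2$.

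(b) Here $\varepsilon_K(\beta)=\sqrt{2\log(2/\beta)/n}$, so as $n\to\infty$,

$$\Pr\{G>a\,\varepsilon_K(\beta)\}\to\Pr\big\{W>2a\sqrt{2\log(2/\beta)}\big\}.$$

As $\beta\to0$, the limit is $\beta^{4a^2+o(1)}$. Since $4a^2<1$, it exceeds $\beta$ for small $\beta$. ∎

### Proof of Proposition 2

Let $\mathbb X=\{(u,v):u^2\le v\le u\}$. For $s\in[0,1]$, put $p_s=(s,s^2)\in\mathbb X$ and

$$q_s(u,v)=v-2su+s^2=(u-s)^2+(v-u^2).$$

The function $q_s$ is affine. On $\mathbb X$ it satisfies $0\le q_s\le u(1-s)^2+(1-u)s^2\le1$ and vanishes only at $p_s$. Also $q_s(p_t)=(s-t)^2$.

Let $\Xi\subset(0,1)$ consist of $n>K$ numbers that are linearly independent over the rationals. Let $\mathbb P$ be uniform on $\Xi$, with mean $s_0$, and let $\mathcal M$ be the finite set of possible means of $K$ samples. By linear independence, each $s\in\mathcal M$ determines the set $A(s)$ of sampled values, and $s_0\notin\mathcal M$.

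Choose $N$ with $N(s-t)^2\ge1$ for all distinct $s,t\in\mathcal M\cup\{s_0\}$, and define

$$g(x;\xi)=\max\big(\{0\}\cup\{1-Nq_s(x):s\in\mathcal M,\ \xi\notin A(s)\}\big),$$

$$\ell(x;\xi)=-1+\tfrac2n\,q_\xi(x)+2\big(1-\tfrac1n\big)g(x;\xi).$$

The loss is continuous and convex in $x$, and $|\ell|\le1$. By the choice of $N$, we have $g(p_{s_0};\cdot)=0$, and $g(p_s;\xi)=\mathbf 1\{\xi\notin A(s)\}$ for $s\in\mathcal M$.

Let $s$ be the sample mean. The sample average of $q_\xi$ is $q_s$ plus a constant, so its only minimizer is $p_s$. The sample average of $g$ is nonnegative and vanishes at $p_s$. Hence $p_s$ is the unique solution of (2). In the same way, $p_{s_0}$ is the unique solution of (1). Finally, since $|A(s)|\le K$,

$$\widehat J_K^*\le-1+\tfrac2n,\qquad F(p_s)\ge-1+2\big(1-\tfrac1n\big)\big(1-\tfrac Kn\big).$$

The gap is at least $2-2(K+2)/n$, which exceeds $2-\delta$ for large $n$. ∎

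### Proof of Theorem 3

We may assume $L>0$. Let $\mu$ be the uniform distribution on $\mathbb X$ within its affine hull, and let $\nu$ be its image under $y\mapsto(1-\eta)\widehat x_K^*+\eta y$. The measure $\nu$ has mean $\widetilde x_K$. It is uniform on a copy of $\mathbb X$ scaled by $\eta$ and contained in $\mathbb X$, so $\nu\le\eta^{-d}\mu$.

Put $h_y=(L-\ell(y;\cdot))/(2L)$, which takes values in $[0,1]$, and

$$Y=\int D_K(h_y)\,\nu(\mathrm dy)=\frac K{2L}\int(F-\widehat F_K)\,\mathrm d\nu .$$

Since $\mu$ is not random, Jensen's inequality and Lemma 1 give

$$\mathbb E\cosh(\lambda Y)\le\eta^{-d}\int\mathbb E\cosh(\lambda D_K(h_y))\,\mu(\mathrm dy)\le\eta^{-d}e^{\lambda^2C_K/2}.$$

As in (7), $Y\le K\varepsilon_K(\eta^d\beta)$ with probability at least $1-\beta$. Convexity of $F$ and $\widehat F_K$ completes the proof:

$$F(\widetilde x_K)\le\int\widehat F_K\,\mathrm d\nu+\frac{2LY}K\le(1-\eta)\widehat J_K^*+\eta L+\frac{2LY}K\le\widehat J_K^*+2L\eta+\frac{2LY}K.\qquad∎$$

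## References

Blum, A.; and Kalai, A. 1999. Universal portfolios with and without transaction costs. *Machine Learning* 35: 193–205.

Burla, T.; and Livni, R. 2026. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350.

Dedecker, J.; and Merlevède, F. 2007. The empirical distribution function for dependent variables: Asymptotic and nonasymptotic results in $L^p$. *ESAIM: Probability and Statistics* 11: 102–114.

Feldman, V. 2016. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NIPS*. arXiv:1608.04414.

Hjort, N. L.; and Pollard, D. 1993. Asymptotics for minimisers of convex processes. Technical report.

Kachaiev, O. 2026. A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098.

McAllester, D. 1999. PAC-Bayesian model averaging. *COLT*.

Merlevède, F.; Peligrad, M.; and Rio, E. 2009. Bernstein inequality and moderate deviations under strong mixing conditions. *IMS Collections* 5: 273–292.

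Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22: 1679–1706.

Rio, E. 2000. *Théorie asymptotique des processus aléatoires faiblement dépendants*. Springer.

Schliserman, M.; Sherman, U.; and Koren, T. 2024. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv preprint.

Shalev-Shwartz, S.; Shamir, O.; Srebro, N.; and Sridharan, K. 2009. Stochastic convex optimization. *COLT*.

Wald, A. 1949. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* 20: 595–601.

Wang, Y.; Pan, B.; Tu, W.; Liu, P.; Jiang, B.; Gao, C.; Lu, W.; Jui, S.; and Kong, L. 2022. Sample average approximation for stochastic optimization with dependent data: Performance guarantees and tractability. *AAAI*. arXiv:2112.05368.
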